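# A Short Proof of the Off-the-Grid Low Rank Matrix Recovery Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

López, Kumar, Yılmaz and Herrmann bounded the error of nuclear norm minimization when a matrix of function values is measured on a known perturbation of an equispaced grid. Their argument combines a two-dimensional Jackson theorem, estimates of Lebesgue functions and a quoted restricted isometry theorem. We give a short proof that assumes none of these. The interpolation error is controlled by Parseval's identity and the fundamental theorem of calculus. The recovery error is controlled by a single set of at most $2r$ singular directions, with no decomposition of the tail into low rank pieces. The proof removes the logarithmic factors from the interpolation bound and reaches the threshold $1/\sqrt2$ of Cai and Zhang in place of $4/\sqrt{41}$. Two examples show that two qualifications, present in the original proof but absent from its statement, are necessary.

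**Index Terms**

Matrix sensing, nuclear norm minimization, restricted isometry, trigonometric interpolation, data regularization.

## I. Introduction

Matrix sensing seeks a nearly low rank matrix in $\mathbb C^{n\times m}$ from fewer than $nm$ linear measurements. A standard estimator minimizes the nuclear norm $\|X\|_*=\sum_j\sigma_j(X)$ among the matrices that fit the data [11]. Here $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values. Guarantees for this estimator are usually expressed through the following quantity.

*Definition 1:* The rank restricted isometry constant $\delta_r(\mathcal B)$ of a linear map $\mathcal B:\mathbb C^{n\times m}\to\mathbb C^N$ is the least $\delta\ge0$ for which
$$\big|\,\|\mathcal B(X)\|_2^2-\|X\|_F^2\,\big|\le\delta\|X\|_F^2\qquad\text{whenever }\operatorname{rank}X\le r.$$

Stable recovery holds when $\delta_{2r}<4/\sqrt{41}$, by an argument that cuts the tail of the error into blocks and compares their norms [1], [5]. Cai and Zhang [3] reached the sharp condition $\delta_{2r}<1/\sqrt2$. They represent the tail as a convex combination of sparse vectors and insert this representation into a quadratic identity with tuned parameters. The same representation underlies recent sharp results for penalized estimators [12].

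### A. Irregular Data

We work in the setting of López, Kumar, Yılmaz and Herrmann [7]. Let $n,m\ge3$ be odd, let $Q=[-\frac12,\frac12]^2$, and let $\mathbf D:Q\to\mathbb C$ have Lipschitz constant $L$. Write $[n]=\{1,\dots,n\}$. For $k\in[n]$ and $\ell\in[m]$, the regular and irregular nodes are
$$(x^k,y^\ell)=\Big(\tfrac{k-1}n-\tfrac12,\ \tfrac{\ell-1}m-\tfrac12\Big),\qquad(\tilde x^{k,\ell},\tilde y^{k,\ell})=\big(x^k+\Delta(k,\ell),\ y^\ell+\Gamma(k,\ell)\big)\in Q.$$
The deviations satisfy $|\Delta(k,\ell)|\le\rho/n$ and $|\Gamma(k,\ell)|\le\rho/m$, where $0<\rho<1$. Sampling $\mathbf D$ at the two sets of nodes gives the matrices $D_0$ and $D_\rho$, respectively.

Let $\mathcal T$ be the span of the functions $e^{2\pi i(ux+vy)}$ with integers $|u|<n/2$ and $|v|<m/2$. By discrete Fourier inversion, each $X\in\mathbb C^{n\times m}$ has a unique interpolant $\mathbf t\in\mathcal T$ with $\mathbf t(x^k,y^\ell)=X(k,\ell)$. The regularization operator of [7], written there as $\mathcal N\mathcal F^*$, is
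$$\mathcal S(X)(k,\ell)=\mathbf t(\tilde x^{k,\ell},\tilde y^{k,\ell}).$$
Its error on the data is $P=D_\rho-\mathcal S(D_0)$.

Let $\mathcal A:\mathbb C^{n\times m}\to\mathbb C^N$ be linear, with Frobenius-to-$\ell_2$ norm $\|\mathcal A\|$. We observe $b=\mathcal A(D_\rho)+d$ with $\|d\|_2\le\eta$, and estimate $D_0$ by a solution $D^\sharp$ of
$$\min_X\|X\|_*\quad\text{subject to}\quad\|\mathcal A\mathcal S(X)-b\|_2\le\tilde\eta:=\eta+\|\mathcal A\|\epsilon.\tag{1}$$
In [7, (7)], the parameter $\epsilon$ is defined to be $\|P\|_F$ and is estimated from above by
$$\bar\epsilon=\frac{6L}{\pi}\Big(\frac1{n-1}+\frac1{m-1}\Big)\Big(\sum_{k,\ell}\big[1+\mathbf g_n(\Delta(k,\ell))\,\mathbf g_m(\Gamma(k,\ell))\big]^2\Big)^{1/2},\tag{2}$$
where
$$\mathbf g_k(s)=2+\frac{|\sin\pi ks|}{\pi}\log\frac{\tan\big(\frac\pi2(\frac{k-1}k+|s|)\big)}{\tan\big(\frac\pi2|s|\big)},\qquad0<|s|<\tfrac1k.$$
We allow zero deviations by setting $\mathbf g_k(0)=2$.

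Finally, let $J$ be the largest value of $|\mathbf D(\frac12,s)-\mathbf D(-\frac12,s)|$ and $|\mathbf D(s,\frac12)-\mathbf D(s,-\frac12)|$ over $|s|\le\frac12$. Thus $J=0$ exactly when $\mathbf D$ has a continuous periodic extension.

### B. Contributions

We prove the main theorem of [7], including its estimate of $\epsilon$, in the following form.

**Theorem I.1.** *Suppose that $\delta:=\delta_{2r}(\mathcal A\mathcal S)<1/\sqrt2$ and $\epsilon\ge\|P\|_F$. Then every solution of (1) satisfies*
$$\|D_0-D^\sharp\|_F\le\frac{c_1}{\sqrt r}\sum_{j>r}\sigma_j(D_0)+c_2\eta+c_3\epsilon,\tag{3}$$
*where*
$$c_1=\frac{2\sqrt2}{1-\sqrt2\,\delta},\qquad c_2=\sqrt{1+\delta}\,c_1,\qquad c_3=\|\mathcal A\|\,c_2.$$
*If $J=0$, then*
$$\|P\|_F\le9\rho L\,\frac{n+m}{\sqrt{nm}}\le\rho\,\bar\epsilon,\tag{4}$$
*so in particular (3) holds with $\epsilon=\bar\epsilon$.*

Since $4/\sqrt{41}<1/\sqrt2$, our isometry hypothesis is weaker than that of [7, Theorem I.1]. The middle term of (4) has no logarithms and vanishes as $\rho\to0$, which $\bar\epsilon$ does not.

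In two respects the statement follows the proof in [7] and not its printed wording.

- The statement there says that $c_3$ depends only on $\delta$, but the proof ends with $c_3=\|\mathcal A\|c_2$, as above.
- The inequality $\|P\|_F\le\bar\epsilon$ is stated without a boundary condition. Its proof [7, Lemma V.3] uses the modulus of continuity of $\mathbf D$ for the periodic extension, which requires $J=0$.

Section III shows that the result is false if either qualification is dropped. The bound (3) with $\epsilon=\|P\|_F$ needs no boundary condition, and Lemma II.2 gives an explicit admissible $\epsilon$ for every $J$.

## II. Off-the-Grid Matrix Recovery

Theorem I.1 follows from two independent estimates, one for $\mathcal S$ and one for nuclear norm minimization. Both are proved in full in Section V.

### A. Regularization Operator

The analysis in [7] bounds each entry of $P$ through a best uniform approximation to $\mathbf D$. Later work in one dimension uses the tail of an absolutely convergent Fourier series [8]. Only the Frobenius norm of $P$ matters here, and this lets us bypass approximation theory: we show that $D_\rho$ and $\mathcal S(D_0)$ are both close to $D_0$.

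Define the cyclic differences
$$\nabla_1X(k,\ell)=X(k+1,\ell)-X(k,\ell),\qquad\nabla_2X(k,\ell)=X(k,\ell+1)-X(k,\ell),$$
with indices taken modulo $n$ and $m$.

**Theorem II.1.** *Every $X\in\mathbb C^{n\times m}$ satisfies*
$$\|\mathcal S(X)-X\|_F\le8\rho\,\big(\|\nabla_1X\|_F+\|\nabla_2X\|_F\big).$$

The proof controls irregular samples of a trigonometric polynomial by integrals of its derivatives. This device is classical, and appears for example in Gallagher's proof of the large sieve [6]. Taking $X=D_0$ gives the estimate we need.

**Lemma II.2.** *For every Lipschitz function $\mathbf D$ on $Q$,*
$$\|P\|_F\le9\rho L\,\frac{n+m}{\sqrt{nm}}+8\rho J\,(\sqrt n+\sqrt m).$$

### B. Recovery Error

**Theorem II.3.** *Let $\mathcal B:\mathbb C^{n\times m}\to\mathbb C^N$ be linear with $\delta=\delta_{2r}(\mathcal B)<1/\sqrt2$. If $\|X+H\|_*\le\|X\|_*$, then*
$$\|H\|_F\le\frac{\sqrt2}{1-\sqrt2\,\delta}\Big(\frac2{\sqrt r}\sum_{j>r}\sigma_j(X)+\sqrt{1+\delta}\,\|\mathcal B(H)\|_2\Big).$$

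For real matrices, and with a different constant in front of the sum, this is due to Cai and Zhang [3, Proposition 3.1]. Our contribution is the shorter proof, several ingredients of which are borrowed.

- Working in the singular basis of $H$ by means of Mirsky's inequality follows Oymak, Mohan, Fazel and Hassibi [10].
- Pairing the measurements of the leading part of $H$ with those of $H$ is standard [1], [4].
- Describing the tail only by its $\ell_1$ and $\ell_\infty$ norms follows [2], [3]. Our inequality (9) is an elementary dual form of the polytope lemma in [3].

The simplification is that, after the pairing, the tail enters through one linear functional. It therefore suffices to look at the $r$ largest coefficients of that functional. This replaces the block decomposition of [1], [5], as well as the convex decomposition, quadratic identity and parameter tuning of [3].

## III. Examples

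This section justifies the two qualifications in Section I-B. It is not used in the proof of Theorem I.1.

Take $n=m\ge5$ odd, $r=1$, $d=0$, $\eta=1$, $\rho=\frac12$, and all deviations equal to $\frac1{2n}$. A constant shift changes only the phases of Fourier coefficients, so $\mathcal S(X)=WXW^\top$ for a unitary matrix $W$. Hence $\mathcal S$ preserves rank and Frobenius norm. It also fixes the all-ones matrix $\mathbf 1$.

Let $U=n^{-1/2}\operatorname{diag}(e^{2\pi ij/n})_{j\in[n]}$. The matrices $U$, $\bar U$ and $\mathbf 1$ are mutually orthogonal. If $\operatorname{rank}X\le2$, then both $|\langle X,U\rangle|^2$ and $|\langle X,\bar U\rangle|^2$ are at most $\|X\|_*^2/n\le2\|X\|_F^2/n$. Given $\mu>0$ and $\lambda\ge0$, choose a linear map $\mathcal B$ onto $\mathbb C^{n^2-1}$ with
$$\|\mathcal B(X)\|_2^2=\mu\big(\|X\|_F^2-|\langle X,U\rangle|^2\big)+\lambda|\langle X,\bar U\rangle|^2.$$
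Put $\mathcal A=\mathcal B\mathcal S^{-1}$, so that $\|\mathcal A\|=\sqrt{\mu+\lambda}$. In both examples $\delta_2(\mathcal A\mathcal S)=\frac12$ and $D_0$ has rank one, so the right side of (3) is $c_2+c_3\epsilon$.

### A. Dependence on the Measurement Norm

Let $\mu=1$. At $\lambda=n/4$ we have $\delta_2(\mathcal B)\le\frac12$. Increase $\lambda$ until equality holds, so that $\|\mathcal A\|\ge\sqrt n/2$.

For $\mathbf D(x,y)=K+\sin^2(\pi nx)$ we have $J=0$, $D_0=(K+1)\mathbf 1$, $D_\rho=K\mathbf 1$ and $P=-\mathbf 1$. Let $\epsilon$ be either $\|P\|_F$ or $\bar\epsilon$. Both are at least $n$ and independent of $K$.

Choose $K=\|\mathcal A\|\epsilon/n$. Then $\|b\|_2=Kn\le\tilde\eta$, so $D^\sharp=0$ and the error exceeds $\|\mathcal A\|\epsilon$. Thus (3) forces $c_3\ge\|\mathcal A\|-c_2/n$. Letting $n\to\infty$ shows that $c_2$ and $c_3$ cannot both depend on $\delta$ alone.

### B. Dependence on the Boundary Values

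Let $\mu=\frac32$, $\lambda=0$ and $\mathbf D(x,y)=x+\frac1{2n}$, so that $L=J=1$. The reflection $x\mapsto-\frac1n-x$ permutes the regular nodes and changes the sign of the data. By uniqueness, it also changes the sign of the interpolant. The point $x^n+\frac1{2n}$ is fixed by this reflection modulo $1$, so the interpolant vanishes there, while $\mathbf D$ equals $\frac12$.

Every entry in the last row of $P$ is therefore $\frac12$, and $\|P\|_F\ge\sqrt n/2$. In contrast, $\mathbf g_n(\frac1{2n})=2+\frac2\pi\log\cot\frac\pi{4n}$ gives $\bar\epsilon=O(\log^2n)$. So $\|P\|_F\le\bar\epsilon$ fails for large $n$.

The recovery bound with $\epsilon=\bar\epsilon$ fails too. Problem (1) is feasible because $\mathcal B$ is onto. The columns of $P$ are equal, so $\mathcal S^{-1}(P)$ has rank one and $\|\mathcal A(P)\|_2\ge\|P\|_F/\sqrt2$. Hence
$$\sqrt{3/2}\,\|D^\sharp-D_0\|_F\ge\|\mathcal B(D^\sharp-D_0)\|_2\ge\|\mathcal A(P)\|_2-\tilde\eta\ge\sqrt{n/8}-O(\log^2n),$$
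whereas the right side of (3) is $O(\log^2n)$.

## IV. Conclusions

The off-the-grid recovery theorem reduces to two elementary facts. Trigonometric resampling moves a matrix by at most a constant times $\rho$ times the norm of its discrete gradient. The restricted isometry property is needed on only one subspace of dimension at most $2r$. Together they give the guarantee of [7] under a weaker isometry hypothesis, with a smaller interpolation term and an explicit correction for nonperiodic data.

## V. Proofs

### A. Proof of Theorem II.1 and Lemma II.2

*Proof of Theorem II.1.* For $\mathbf p\in\mathcal T$, let $\|\mathbf p\|^2$ be $nm$ times the sum of the squared moduli of its coefficients. Translation changes only their phases, so the discrete Parseval identity gives
$$\sum_{k,\ell}|\mathbf p(x^k+s,y^\ell+w)|^2=\|\mathbf p\|^2\qquad\text{for all }s,w\in\mathbb R.\tag{5}$$

Let $\mathbf t$ be the interpolant of $X$, and put $V_i=\|\nabla_iX\|_F$. By (5), $V_1=\|\mathbf t(\cdot+\frac1n,\cdot)-\mathbf t\|$. Taking this difference multiplies the coefficient of frequency $(u,v)$ by a number of modulus $2|\sin(\pi u/n)|$. Differentiating in $x$ multiplies it by a number of modulus $2\pi|u|$. For $|u|\le n/2$ we have
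$$2\pi|u|\le\pi n|\sin(\pi u/n)|\le\pi n,$$
and the same holds in the second variable. Therefore
$$\|\mathbf t_x\|\le\frac{\pi n}2V_1,\qquad\|\mathbf t_y\|\le\frac{\pi m}2V_2,\qquad\|\mathbf t_{xy}\|\le\frac{\pi^2nm}2\min(V_1,V_2).\tag{6}$$

By the fundamental theorem of calculus, the $(k,\ell)$ entry of $\mathcal S(X)-X$ equals
$$\int_0^{\Delta(k,\ell)}\!\mathbf t_x(x^k+s,y^\ell)\,ds+\int_0^{\Gamma(k,\ell)}\!\mathbf t_y(x^k,y^\ell+w)\,dw+\int_0^{\Delta(k,\ell)}\!\!\int_0^{\Gamma(k,\ell)}\!\mathbf t_{xy}(x^k+s,y^\ell+w)\,dw\,ds.$$
By Cauchy–Schwarz, the squared modulus of the first term is at most
$$\frac\rho n\int_{-\rho/n}^{\rho/n}|\mathbf t_x(x^k+s,y^\ell)|^2\,ds.$$
By (5), the sum of this bound over $k,\ell$ is $2(\rho/n)^2\|\mathbf t_x\|^2$. In the same way, the other two terms give $2(\rho/m)^2\|\mathbf t_y\|^2$ and $4(\rho/n)^2(\rho/m)^2\|\mathbf t_{xy}\|^2$. The triangle inequality, (6) and $\rho<1$ now yield
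$$\|\mathcal S(X)-X\|_F\le\frac{\sqrt2\rho}n\|\mathbf t_x\|+\frac{\sqrt2\rho}m\|\mathbf t_y\|+\frac{2\rho^2}{nm}\|\mathbf t_{xy}\|\le\Big(\frac\pi{\sqrt2}+\frac{\pi^2}2\Big)\rho\,(V_1+V_2).$$
The constant in parentheses is less than $8$. □

*Proof of Lemma II.2.* The entries of $\nabla_1D_0$ have modulus at most $L/n$, except in the last row, where the bound is $L/n+J$. Hence
$$\|\nabla_1D_0\|_F\le\frac{Lm}{\sqrt{nm}}+J\sqrt m,\qquad\text{and likewise}\qquad\|\nabla_2D_0\|_F\le\frac{Ln}{\sqrt{nm}}+J\sqrt n.$$
The entries of $D_\rho-D_0$ have modulus at most $\rho L(\frac1n+\frac1m)$, so $\|D_\rho-D_0\|_F\le\rho L(n+m)/\sqrt{nm}$. The lemma follows from Theorem II.1 and $\|P\|_F\le\|D_\rho-D_0\|_F+\|\mathcal S(D_0)-D_0\|_F$. □

### B. Proof of Theorem II.3

We use one classical matrix inequality, whose standard proof is recalled in Section V-D.

**Lemma V.1** (Mirsky [9])**.** *For $X,Y\in\mathbb C^{n\times m}$, we have $\sum_j|\sigma_j(X)-\sigma_j(Y)|\le\|X-Y\|_*$.*

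*Proof of Theorem II.3.* Assume $H\ne0$. Write its singular value decomposition as $H=\sum_jh_jE_j$, where $h_j=\sigma_j(H)$ and the $E_j$ are orthonormal matrices of rank one. For a vector $z$, let $z_T$ denote $z$ with the entries outside $T$ set to zero. Put
$$R=[r],\qquad H_R=\sum_{j\in R}h_jE_j,\qquad a=\|h_R\|_2>0,\qquad\beta=a+\frac2{\sqrt r}\sum_{j>r}\sigma_j(X).$$

Lemma V.1 with $Y=-H$ gives
$$\|X\|_*\ge\|X+H\|_*\ge\sum_{j\le r}(\sigma_j(X)-h_j)+\sum_{j>r}(h_j-\sigma_j(X)).$$
Since $\sum_{j\le r}h_j\le\sqrt r\,a$ and the $h_j$ are nonincreasing, it follows that
$$\sum_{j>r}h_j\le\sqrt r\,\beta,\qquad h_j\le\frac a{\sqrt r}\le\frac\beta{\sqrt r}\quad(j>r).\tag{7}$$
In particular $\|H\|_F^2\le a^2+\beta^2\le2\beta^2$, so it remains to bound $\beta$.

Let $G$ be the real symmetric matrix with entries $\operatorname{Re}\langle\mathcal B(E_i),\mathcal B(E_j)\rangle$, and set
$$z=(I-G)h_R.$$
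Let $T$ consist of the $r$ indices $j>r$ with the largest $|z_j|$, and let $\theta=\min_{j\in T}|z_j|$. If fewer than $r$ indices are available, take them all and let $\theta=0$.

Every combination of the $E_j$ with $j\in R\cup T$ has rank at most $2r$. By Definition 1, the principal submatrix of $I-G$ on $R\cup T$ therefore has spectral norm at most $\delta$. Thus
$$\|z_{R\cup T}\|_2\le\delta a.\tag{8}$$
Outside $R\cup T$ we have $|z_j|\le\theta$, so (7) gives
$$\sum_{j>r}h_j|z_j|\le\theta\sum_{j>r}h_j+\sum_{j\in T}h_j(|z_j|-\theta)\le\frac\beta{\sqrt r}\sum_{j\in T}|z_j|\le\beta\|z_T\|_2.\tag{9}$$
Combining (9), Cauchy–Schwarz and (8), we obtain
$$a^2-\operatorname{Re}\langle\mathcal B(H_R),\mathcal B(H)\rangle=\langle z,h\rangle\le a\|z_R\|_2+\beta\|z_T\|_2\le\sqrt{a^2+\beta^2}\;\delta a\le\sqrt2\,\delta a\beta.$$
Since $\|\mathcal B(H_R)\|_2\le\sqrt{1+\delta}\,a$, division by $a$ leaves
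$$a\le\sqrt2\,\delta\beta+\sqrt{1+\delta}\,\|\mathcal B(H)\|_2.$$
By the definition of $\beta$, this says
$$(1-\sqrt2\,\delta)\beta\le\frac2{\sqrt r}\sum_{j>r}\sigma_j(X)+\sqrt{1+\delta}\,\|\mathcal B(H)\|_2.$$
The theorem follows from $\|H\|_F\le\sqrt2\,\beta$. □

### C. Proof of Theorem I.1

The matrix $D_0$ is feasible for (1), because
$$\|\mathcal A\mathcal S(D_0)-b\|_2=\|\mathcal A(P)+d\|_2\le\|\mathcal A\|\epsilon+\eta=\tilde\eta.$$
Hence $H=D^\sharp-D_0$ satisfies $\|D_0+H\|_*\le\|D_0\|_*$ and $\|\mathcal A\mathcal S(H)\|_2\le2\tilde\eta$. Theorem II.3 with $\mathcal B=\mathcal A\mathcal S$ and $X=D_0$ gives (3).

The first inequality in (4) is Lemma II.2 with $J=0$. For the second, the tangent is increasing on $(0,\frac\pi2)$, so $\mathbf g_k\ge2$. Every bracket in (2) is therefore at least $5$, and
$$\bar\epsilon\ge\frac{30}\pi\,L\,\frac{n+m}{\sqrt{nm}}\ge9L\,\frac{n+m}{\sqrt{nm}}.\qquad\square$$

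### D. Proof of Lemma V.1

The Hermitian matrix $\hat X=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$ has eigenvalues $\pm\sigma_j(X)$, together with $|n-m|$ zeros. Define $\hat Y$ in the same way, and let $C=\frac12(\hat X+\hat Y+|\hat X-\hat Y|)$, where $|Z|=(Z^*Z)^{1/2}$. Both $C-\hat X$ and $C-\hat Y$ are positive semidefinite. By the min–max principle, the ordered eigenvalues satisfy $\lambda_j(C)\ge\max\{\lambda_j(\hat X),\lambda_j(\hat Y)\}$, so
$$|\lambda_j(\hat X)-\lambda_j(\hat Y)|\le2\lambda_j(C)-\lambda_j(\hat X)-\lambda_j(\hat Y).$$
Summing over $j$ gives $2\sum_j|\sigma_j(X)-\sigma_j(Y)|\le\operatorname{tr}|\hat X-\hat Y|=2\|X-Y\|_*$. □
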